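\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sE}{\mathscr{E}}
\newcommand{\sH}{\mathscr{H}}
\newcommand{\sM}{\mathscr{M}}
\newcommand{\sT}{\mathscr{T}}
\newcommand{\sX}{\mathscr{X}}
\newcommand{\e}{\epsilon}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\title{Exact Growth Rates for Learning with General Surrogate Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mao, Mohri and Zhong gave a square-root growth rate for the $\sH$-consistency
bounds of smooth margin-based, comp-sum and constrained losses. This paper
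computes the constant in that law and determines how far the law extends. For
convex, order-preserving losses that treat the $n$ classes symmetrically, we give
an exact formula for the best bound. Under a regularity condition met by all three
families, its transformation satisfies $\sT(t)/t^2 \to \kappa$ for an explicit
$\kappa$. The formula also removes the number of classes from the bound for
generalized cross-entropy, which improves from $\sqrt{2n^\alpha\e}$ to
$\sqrt{2\e}$. We then consider an arbitrary surrogate and an arbitrary discrete
target, and determine the best bound over all decoding rules up to a factor of at
most $n+1$. This yields necessary and sufficient conditions for a linear rate and,
for smooth strongly convex losses, for a square-root rate. Finally, every
consistent smooth strongly convex surrogate of the zero-one loss admits a
square-root rate when $n \leq 3$, whereas for each $n \geq 4$ the rate can be
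arbitrarily slow.
\end{abstract}

\section{Introduction}

A classifier is judged by its zero-one loss but is usually trained with a more
tractable surrogate. How much of the progress made on the surrogate carries over
to the loss of interest?

The first answers were Bayes-consistency and excess error bounds
\citep{zhang2004,bartlett2006,steinwart2007}. The $\sH$-consistency bounds of
\citet{awasthi2022} refine them by accounting for the hypothesis set $\sH$. Each
such bound is described by a convex function $\sT$: a target regret of $t$ forces
a surrogate regret of at least $\sT(t)$. The growth rate of the bound is linear if
$\sT(t) = \Theta(t)$ near zero, and square-root if $\sT(t) = \Theta(t^2)$.

\citet{frongillo2021} proved that consistent polyhedral surrogates have a linear
rate, and that smooth, locally strongly convex ones have $\sT(t) = O(t^2)$.
\citet{mao2024} gave the two-sided estimate $\sT(t) = \Theta(t^2)$ for three
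families built from a scalar function $\Phi$ of positive curvature: binary
margin-based losses, comp-sum losses and, under an additional compactness
assumption, constrained losses. They also compared comp-sum losses through the
dependency of their bounds on the number of classes. Since then, \citet{cao2025}
and \citet{mohri2026} have constructed smooth convex losses with linear rates.
\citet{khurana2025} have characterized the differentiable strongly convex losses
that are consistent, without studying their rates.

Several questions remain. What is the constant in the square-root law, and does it
really depend on the number of classes? Does the law hold for every consistent
smooth loss of positive curvature? What determines the rate of a loss outside the
known families?

\textbf{Our results}. In Section~\ref{sec:multi}, we study convex,
order-preserving, permutation-symmetric losses, with no prescribed algebraic form.
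We express $\sT$ exactly in terms of the Bayes risk (Theorem~\ref{thm:char}). Our
main theorem states that, for regular losses, $\sT(t)/t^2$ converges to an explicit
$\kappa \in (0,\infty]$ (Theorem~\ref{thm:main}). It implies the three theorems of
\citet{mao2024}, with exact constants. For comp-sum losses, it replaces their
curvature assumption with a necessary and sufficient one. For constrained losses,
it removes their compactness assumption. It also covers sum losses, one-versus-all
losses, and every consistent coercive $C^2$ loss in the class.

In Section~\ref{sec:classes}, we prove the bound $\sqrt{2\e}$, where $\e$ is the
surrogate regret, for generalized cross-entropy with any parameter
$\alpha \in [0,1]$. The bound $\sqrt{2n^\alpha\e}$ of \citet{mao2023a} is the best
earlier one we know for $0 < \alpha < 1$, and is the one used in current work
\citep{duy2026}.

In Section~\ref{sec:general}, we drop symmetry and allow any discrete target. For
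every surrogate, convex or not, we determine the best rate that a decoding rule can
achieve (Theorem~\ref{thm:general}). We deduce that the form of Bayes risk used by
\citet{cao2025} is necessary for a linear rate (Corollary~\ref{cor:linear}). We
also characterize the smooth strongly convex losses with a square-root rate
(Theorem~\ref{thm:strong}). For the zero-one loss, these are all the consistent
ones when $n \leq 3$. When $n \geq 4$, no rate at all is universal
(Theorem~\ref{thm:threshold}).

Appendix~\ref{app:related} discusses related work and the origin of the techniques
we use. We begin with the definitions.

\section{Preliminaries}

\textbf{Notation and definitions.} The input space is $\sX$ and the labels are
$1,\ldots,n$, with $n \geq 2$. We write $\Delta$ for the probability simplex,
$\Delta^\circ$ for its vectors with positive entries, $e_y$ for its vertices, and
$p(x) \in \Delta$ for the conditional distribution of the label at $x$.

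A \emph{surrogate loss} is a Borel map $L\colon S \to \Rset_+^n$ on a set of scores
$S \subseteq \Rset^d$. Here $L_y(s)$ is the loss of the score $s$ on the label $y$.
A \emph{target loss} consists of $N \geq 2$ vectors
$\ell_1,\ldots,\ell_N \in \Rset_+^n$, one for each prediction. As usual, we assume
that each prediction is the only optimal one for some $p \in \Delta$. A \emph{link},
or decoding rule, is a Borel map $\psi\colon S \to \{1,\ldots,N\}$. The zero-one
loss has $N = n$ and $\ell_r = \mathbf{1} - e_r$.

A set $\sH$ of measurable maps from $\sX$ to $S$ is \emph{complete} if
$\{h(x)\colon h \in \sH\} = S$ for all $x$. This covers the hypothesis sets in the
growth rate theorems of \citet{mao2024}. For comp-sum losses, $h(x)$ stands for the
output of the softmax.

\textbf{Bayes risks and regrets.} For $p \in \Rset_+^n$, let
$V(p) = \inf_{s \in S}\ip{p}{L(s)}$ and $V_\ell(p) = \min_r \ip{p}{\ell_r}$. The
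conditional regrets are
\[
R_L(s,p) = \ip{p}{L(s)} - V(p), \qquad R_\ell(r,p) = \ip{p}{\ell_r} - V_\ell(p).
\]
For the zero-one loss, $R_\ell(r,p) = \max p - p_r$. We call $s$ a \emph{minimizer
for $p$} if $R_L(s,p) = 0$, and we put
$Q_r = \{p \in \Delta\colon R_\ell(r,p) = 0\}$.

We use two standard facts \citep[Theorems~10.2 and~25.5]{rockafellar1970}. An
infimum of linear functions that is finite on $\Delta$, such as $V$, is continuous
on $\Delta$. A finite concave function on an open convex set is differentiable on a
dense subset.

\section{$\sH$-consistency bounds}

Let $\sE_L(h)$ be the expected surrogate loss of $h$ and $\sE_L^*(\sH)$ its infimum
over $\sH$. For complete $\sH$, the minimizability gap is
$\sM_L(\sH) = \sE_L^*(\sH) - \E_x[V(p(x))]$. Thus
$\sE_L(h) - \sE_L^*(\sH) + \sM_L(\sH) = \E_x[R_L(h(x),p(x))]$. When $\psi$ is onto,
the same identity holds for the target loss of $\psi \circ h$.

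\begin{definition}[\textbf{Transformation}]
Let $t_{\max} = \max_{r,\,p \in \Delta} R_\ell(r,p)$. The \emph{calibration
function} \citep{steinwart2007} of a link $\psi$ is
\[
\delta_\psi(t) = \inf\{R_L(s,p)\colon s \in S,\ p \in \Delta,\
R_\ell(\psi(s),p) \geq t\}, \qquad t \in [0,t_{\max}].
\]
The \emph{transformation} $\sT_\psi$ is its convex envelope, the largest convex
function below it. The link is \emph{consistent} if $\delta_\psi(t) > 0$ for all
$t > 0$.
\end{definition}

Both functions are non-decreasing, and a consistent link is onto. For a link that
is onto, Jensen's inequality gives the \emph{$\sH$-consistency bound}
\begin{equation}
\label{eq:bound}
\sT_\psi\big(\sE_\ell(h) - \sE_\ell^*(\sH) + \sM_\ell(\sH)\big)
\leq \sE_L(h) - \sE_L^*(\sH) + \sM_L(\sH)
\end{equation}
for every distribution and every $h$ in a complete set $\sH$. Distributions
supported on one input show that no larger non-decreasing convex function satisfies
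\eqref{eq:bound}. Taking for $\sH$ all measurable maps gives excess error bounds.

\begin{lemma}
\label{lem:envelope}
Let $f\colon [0,a] \to [0,\infty]$ be non-decreasing and positive on $(0,a]$. Then
its convex envelope $\check f$ is positive on $(0,a]$, and
$\liminf_{t \to 0}\check f(t)/t^2 = \liminf_{t \to 0} f(t)/t^2$.
\end{lemma}
\begin{proof}
The convex function $u \mapsto \min\{1,f(t/2)\}(u - t/2)_+/a$ lies below $f$, so
$\check f(t) > 0$. Next, suppose that $f(t) \geq kt^2$ on $[0,t_0]$. Consider the
convex function that equals $kt^2$ up to $t_0^2/(2a)$ and then follows its tangent.
It is at most $\min\{kt^2,kt_0^2\}$ on $[0,a]$, so it lies below $f$ and hence below
$\check f$. Together with $\check f \leq f$, this proves the second claim.
\end{proof}

\section{Binary and multi-class classification}
\label{sec:multi}

In this section and the next, the target is the zero-one loss and
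$S \subseteq \Rset^n$. The link returns the label with the largest score, with ties
going to the highest index, and we omit it from the notation.

\begin{definition}[\textbf{Admissible losses}]
A loss $L$ is \emph{admissible} if the following hold.
\begin{itemize}
\item $S$ is convex and invariant under permutations of coordinates, and each $L_y$
is convex.
\item Permuting the coordinates of $s$ permutes those of $L(s)$ in the same way.
\item If $s_i \geq s_j$, then $L_i(s) \leq L_j(s)$. The inequality is strict when
$s_i = \max s > s_j$.
\end{itemize}
\end{definition}

For $p \in \Delta$, let $m$ be the unique solution of
$m - p_n = \sum_{y<n}(p_y - m)_+$. Define $\bar p \in \Delta$ by $\bar p_n = m$ and
$\bar p_y = \min\{p_y,m\}$ for $y < n$. In words, mass is moved from the most likely
labels to the label $n$ until $n$ ties with them. The map $p \mapsto \bar p$ is
continuous.

\begin{theorem}
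\label{thm:char}
For every admissible loss and every $t \in [0,1]$,
\[
\delta(t) = \min\{V(\bar p) - V(p)\colon p \in \Delta,\ \max p - p_n \geq t\}.
\]
\end{theorem}
\begin{proof}
By symmetry, we may assume in the definition of $\delta$ that the predicted label is
$n$. It is therefore enough to show that
$\inf\{\ip{p}{L(s)}\colon s_n = \max s\} = V(\bar p)$. If $s_n = \max s$, then
\[
\ip{p - \bar p}{L(s)} = \sum_{y<n}(p_y - m)_+\big(L_y(s) - L_n(s)\big) \geq 0,
\]
so $\ip{p}{L(s)} \geq V(\bar p)$. Conversely, take any $s \in S$ and let
$A = \{y\colon \bar p_y = m\}$. Sort the coordinates of $s$ in the same order as
those of $\bar p$. This does not increase $\ip{\bar p}{L(s)}$, by the order property
and the rearrangement inequality. Then average the result over all permutations of
$A$. This does not increase it either, by convexity. The new score $s'$ is constant
and maximal on $A$, which contains $n$. Since $L(s')$ is constant on $A$, and
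$p - \bar p$ is supported on $A$ and sums to zero, we get
$\ip{p}{L(s')} = \ip{\bar p}{L(s')} \leq \ip{\bar p}{L(s)}$. Finally, the minimum
over $p$ is attained by compactness.
\end{proof}

The growth rate thus depends on distributions with two most likely labels. Let
\[
W = \{q \in \Delta^\circ\colon q_1 = q_n = \max q\}, \qquad
A(q) = \{y\colon q_y = \max q\}.
\]
Let $M(q)$ be the set of minimizers for $q$ that are constant on $A(q)$, and let
$M = \bigcup_{q \in W} M(q)$. Write $\partial$ for the derivative in the direction
$v = e_1 - e_n$, which breaks the tie. Define the \emph{slope} and the
\emph{curvature} by
\[
b(s) = \partial L_n(s), \qquad c(q,s) = \ip{q}{\partial^2 L(s)}.
\]

\begin{definition}[\textbf{Regular losses}]
An admissible loss is \emph{regular} if the following hold.
\begin{itemize}
\item[(R1)] $L$ is continuous, and the sets $\{s \in S\colon \sum_y L_y(s) \leq a\}$
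are compact.
\item[(R2)] For some $\rho > 0$, $\partial L$ and $\partial^2 L$ exist and are
continuous on a relatively open subset $U$ of $S$ that contains $s + \lambda v$ for
all $s \in M$ and $|\lambda| \leq \rho$.
\item[(R3)] $b_0 = \inf_M b$ is positive. Moreover, there are $C > 0$ and a
non-decreasing $\omega\colon [0,\rho] \to \Rset_+$ with $\omega(0^+) = 0$ such that,
for all $s \in M$, all $y$ and all $\lambda \in [0,\rho]$,
\[
\partial^2 L_y(s) \leq C(1 + L_y(s)), \qquad
\partial^2 L_y(s + \lambda v) \leq \partial^2 L_y(s) + \omega(\lambda)(1 + L_y(s)).
\]
\end{itemize}
\end{definition}

These conditions require neither positive curvature nor uniqueness of minimizers.
We will see that, for the families of \citet{mao2024}, they hold as soon as $\Phi$
is $C^2$ and its derivative is non-zero at one specified point.

\begin{theorem}[Exact growth rate for symmetric losses]
\label{thm:main}
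For every regular loss,
\[
\lim_{t \to 0}\frac{\sT(t)}{t^2} = \kappa, \qquad \text{where} \quad
\kappa = \inf_{q \in W}\ \sup_{s \in M(q)}\ \frac{b(s)^2}{2c(q,s)} \in (0,\infty]
\]
and a zero denominator gives $+\infty$. In particular, $\sT(t) = \Omega(t^2)$.
Moreover, $\sT(t) = \Theta(t^2)$ if and only if $c(q,\cdot)$ is positive on $M(q)$
for at least one $q \in W$.
\end{theorem}

\noindent\textbf{Proof sketch} Suppose that $p_1 = \max p$ and $p_1 - p_n = t$, and
let $s \in M(\bar p)$. Moving $s$ to $s + \lambda v$ lowers the conditional error
under $p$ by about $\lambda tb - \lambda^2c/2$. The maximum of this expression is
$t^2b^2/(2c)$. Condition (R3) makes the estimate uniform in $p$, and
Theorem~\ref{thm:char} gives the lower bound. For the upper bound, we start from a
minimizer for $q + tv/2$ and average its first and last coordinates. This move is
along $v$, so no derivative in another direction is needed. The full proof is in
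Appendix~\ref{app:main}.

\medskip
When $\kappa$ is finite, the best bound on the zero-one regret at surrogate regret
$\e$ is thus $(1 + o(1))\sqrt{\e/\kappa}$. The three corollaries below are proved in
Appendix~\ref{app:families}.

\subsection{Comp-sum losses}

A comp-sum loss \citep{mao2023a} has $L_y(s) = \Phi(s_y)$, where
$s \in \Delta^\circ$ is the softmax output.

\begin{corollary}
\label{cor:comp}
Let $\Phi\colon (0,1) \to \Rset_+$ be convex, non-increasing and $C^2$, with
$\Phi'(\frac12) < 0$. If $\Phi(0^+)$ is finite, extend $L$ to $\Delta$ by
continuity; this leaves $\sT$ unchanged. Then $L$ is regular and
\[
\kappa = \inf_{q \in W}\sup_{s \in M(q)}\frac{\Phi'(s_1)^2}{4q_1\Phi''(s_1)}.
\]
Moreover, $\sT(t) = \Theta(t^2)$ if and only if $\Phi''$ is not identically zero on
$[\frac1n,\frac12]$.
\end{corollary}

\citet{mao2024} assume $\Phi'' > 0$ on all of $(0,\frac12]$. Their argument starts
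from an expression for $\sT$ quoted from \citet[Theorem~3]{mao2023b}, which is in
general not tight when $n \geq 3$. For instance, it equals $t/n$ when
$\Phi(u) = 1 - u$. However, a zero-one regret of $1$ forces deterministic labels and
wrong predictions, and hence a surrogate regret of at least $\frac12$. Our proofs do
not use that expression.

\subsection{Constrained losses}

A constrained loss \citep{lee2004} has $L_y(s) = \sum_{k \neq y}\Phi(s_k)$ on
$S_0 = \{s \in \Rset^n\colon \sum_y s_y = 0\}$. Binary margin-based losses are the
case $n = 2$.

\begin{corollary}
\label{cor:cstnd}
Let $\Phi\colon \Rset \to \Rset_+$ be convex, non-decreasing and $C^2$, with
$\Phi'(0) > 0$. Then $L$ is regular and
\[
\kappa = \inf_{q \in W}\sup_{s \in M(q)}\frac{\Phi'(s_1)^2}{4(1 - q_1)\Phi''(s_1)}
\leq \frac{n}{4(n-1)}\,\frac{\Phi'(0)^2}{\Phi''(0)}.
\]
Equality holds if $n = 2$, or if the minimum of $(\Phi')^2/\Phi''$ over $[0,\infty)$
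is reached at zero. In particular, $\Phi''(0) > 0$ implies $\sT(t) = \Theta(t^2)$,
and the converse holds for $n = 2$.
\end{corollary}

Curvature at a single point is therefore enough, and no compactness assumption is
needed. For $\Phi = \exp$, we obtain $\kappa = n/(4(n-1))$.

\subsection{Other losses}

\begin{corollary}
\label{cor:other}
The following losses are regular.
\begin{itemize}
\item[(a)] The one-versus-all losses
$L_y(s) = \Phi(-s_y) + \sum_{k \neq y}\Phi(s_k)$ on $\Rset^n$, with $\Phi$ as in
Corollary~\ref{cor:cstnd}.
\item[(b)] The sum losses $L_y(s) = \sum_{k \neq y}\Phi(s_k - s_y)$ on $S_0$
\citep{weston1999}, with $\Phi(u) = e^u$ or $\Phi(u) = \log(1 + e^u)$.
\item[(c)] Every consistent admissible loss on $\Rset^n$ or $S_0$ whose components
are $C^2$ and tend to infinity as $\|s\| \to \infty$.
\end{itemize}
The constant $\kappa$ is finite in case (a) if $\Phi'' > 0$, always in case (b), and
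in case (c) if the Hessians are positive definite.
\end{corollary}

\section{Dependency on the number of classes}
\label{sec:classes}

The generalized cross-entropy loss \citep{zhang2018} is the comp-sum loss with
$\Phi(u) = (1 - u^\alpha)/\alpha$. The value $\alpha = 1$ gives the mean absolute
error, and $\alpha = 0$ stands for the logistic loss, $\Phi(u) = -\log u$.

\begin{theorem}[Bound independent of the number of classes]
\label{thm:gce}
For all $n \geq 2$, $\alpha \in [0,1]$ and $t \in [0,1]$,
\[
\sT(t) \geq \frac{1 + \alpha}{2^{1+\alpha}}\,t^2 \geq \frac{t^2}{2}.
\]
Consequently, for every distribution and every $h$ in a complete set $\sH$,
\[
\sE_\ell(h) - \sE_\ell^*(\sH) + \sM_\ell(\sH)
\leq \sqrt{2\big(\sE_L(h) - \sE_L^*(\sH) + \sM_L(\sH)\big)}.
\]
For $\alpha < 1$, the exact constant is $\kappa = 1/\big(2^{1+\alpha}(1-\alpha)\big)$,
whatever the value of $n$.
\end{theorem}
\begin{proof}
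For $\alpha < 1$, put $\gamma = 1/(1-\alpha) \geq 1$. The minimizer for $q \in W$ is
$s_y = q_y^\gamma/\sum_k q_k^\gamma$. Since $\sum_k q_k^\gamma \leq q_1^{\gamma-1}$,
its largest coordinate $\tau = s_1 = s_n$ satisfies
\begin{equation}
\label{eq:tau}
q_1 \leq \tau \leq \tfrac12.
\end{equation}
Corollary~\ref{cor:comp} gives
$\kappa = \inf_{q \in W}\tau^\alpha/(4(1-\alpha)q_1)$. By \eqref{eq:tau}, we have
$\tau^\alpha/q_1 \geq q_1^{\alpha-1} \geq 2^{1-\alpha}$, with equality in the limit
$q_1 \to \frac12$. This proves the last claim.

Now let $0 < \alpha < 1$. Take $p \in \Delta^\circ$ with $p_1 = \max p$ and
$t = p_1 - p_n > 0$, and put $P = p_1 + p_n$ and $\theta = t/P$. Then $q = \bar p$
lies in $W$, and $q_1 \geq P/2$ because $q_1 - p_n \geq p_1 - q_1$. The minimizer $s$
for $q$ is constant on $A(q)$, so $\ip{p}{L(s)} = V(q)$. Replacing $s_1$ and $s_n$
with $\tau(1+\theta)$ and $\tau(1-\theta)$ gives
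\[
V(q) - V(p) \geq \frac{P\tau^\alpha}{2\alpha}
\big[(1+\theta)^{1+\alpha} + (1-\theta)^{1+\alpha} - 2\big].
\]
The bracket and its derivative vanish at $\theta = 0$. Its second derivative is at
least $2\alpha(1+\alpha)$, by the convexity of $u \mapsto u^{\alpha-1}$. So the
bracket is at least $\alpha(1+\alpha)\theta^2$. Using $\tau \geq P/2$ and $P \leq 1$,
we obtain
\[
V(\bar p) - V(p) \geq \frac{1+\alpha}{2^{1+\alpha}}\,P^{\alpha-1}t^2
\geq \frac{1+\alpha}{2^{1+\alpha}}\,t^2.
\]
By symmetry and continuity, the inequality between the outer terms holds for all
$p \in \Delta$, with $t = \max p - p_n$. It extends to $\alpha \in \{0,1\}$, since
$V(p) = (1 - \|p\|_\gamma)/\alpha$ tends to the Shannon entropy as $\alpha \to 0$ and
to $1 - \max p$ as $\alpha \to 1$. Theorem~\ref{thm:char} gives the bound for
$\delta$, and the bound passes to $\sT$ because it is convex in $t$. Finally,
$2^\alpha \leq 1 + \alpha$ on $[0,1]$.
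\end{proof}

The factor $n^\alpha$ in the earlier bound corresponds to the estimate
$\tau \geq 1/n$. Inequality \eqref{eq:tau} shows that $\tau$ is small only when the
two competing labels have little mass, and this more than makes up for the loss.
\citet{mao2024} use the factor $n^\alpha$ to argue for the logistic loss over larger
values of $\alpha$. By Theorem~\ref{thm:gce}, the square-root bounds give no such
reason.

\section{General surrogate and target losses}
\label{sec:general}

We now allow any target loss and any surrogate loss. There is no longer a canonical
link, so we compare all links.

\subsection{Arbitrary losses}

Let $G$ be the set of $q \in \Delta^\circ$ at which $V$ is differentiable and a
single prediction $r(q)$ is optimal. It is dense in $\Delta$, since $V$ is concave
and positively homogeneous and ties lie in finitely many hyperplanes. Define
\[
B(t) = \inf\big\{\ip{p}{\nabla V(q)} - V(p)\colon q \in G,\ p \in \Delta,\
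R_\ell(r(q),p) \geq t\big\}, \qquad t \in [0,t_{\max}].
\]
By homogeneity, $\ip{q}{\nabla V(q)} = V(q)$, so the quantity minimized is the
Bregman divergence of $-V$. The function $B$ is finite, non-negative and
non-decreasing, and it depends on $L$ only through $V$.

\begin{theorem}[Growth rate for arbitrary losses]
\label{thm:general}
Let $\nu = \min\{N,n+1\}$. Every consistent link satisfies $\delta_\psi \leq B$, and
some link satisfies $\delta_\psi \geq B/\nu$. The same inequalities hold between
$\sT_\psi$ and the convex envelope of $B$.
\end{theorem}
\begin{proof}
Let $\psi$ be consistent, let $q \in G$, and choose scores $s^k$ with
$R_L(s^k,q) \to 0$. The vectors $L(s^k)$ are bounded since $q \in \Delta^\circ$. Each
of their limit points is a supergradient of $V$ at $q$, so $L(s^k) \to \nabla V(q)$.
By consistency, $\psi(s^k) = r(q)$ for large $k$. If $R_\ell(r(q),p) \geq t$, it
follows that $\delta_\psi(t) \leq \lim_k R_L(s^k,p) = \ip{p}{\nabla V(q)} - V(p)$.
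This proves the first claim.

For the second, define the closed convex sets
\[
Z_r(a) = \big\{z \in \Rset_+^n\colon \ip{p}{z} - V(p) \geq a\,B(R_\ell(r,p))
\text{ for all } p \in \Delta\big\},
\]
and let $Z$ be the convex hull of $\bigcup_r Z_r(1)$. For $q \in G$, we have
$\nabla V(q) \in Z_{r(q)}(1)$. Hence $\inf_{z \in Z}\ip{q}{z} \leq V(q)$ on $G$, and
on all of $\Delta$ since both sides are continuous.

We claim that every $L(s)$ lies in the closure of $Z$. Otherwise, separation gives
$w \neq 0$ with $\ip{w}{L(s)} < \inf_{z \in Z}\ip{w}{z}$. Since
$Z + \Rset_+^n \subseteq Z$, the vector $w$ is non-negative, and we may take
$w \in \Delta$. Then $\ip{w}{L(s)} < V(w)$, which is impossible.

By Carath\'eodory's theorem and the convexity of the sets $Z_r(1)$, each $z \in Z$ is
a convex combination of at most $\nu$ points of these sets. One of them, say a point
of $Z_r(1)$, has weight at least $1/\nu$. The others contribute non-negative terms to
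$\ip{p}{z} - V(p)$, so $z \in Z_r(1/\nu)$. The closed set $\bigcup_r Z_r(1/\nu)$ thus
contains $Z$, and therefore every $L(s)$. Let $\psi(s)$ be the smallest $r$ with
$L(s) \in Z_r(1/\nu)$. This map is Borel and satisfies $\delta_\psi \geq B/\nu$.
\end{proof}

\begin{corollary}[Linear rates]
\label{cor:linear}
Some link has $\sT_\psi(t) = \Omega(t)$ if and only if $V - aV_\ell$ is concave on
$\Delta$ for some $a > 0$.
\end{corollary}
\begin{proof}
If $\sT_\psi(t) = \Omega(t)$, then by convexity $\delta_\psi(t) \geq at$ for some
$a > 0$ and all $t$. This means that
$\ip{p}{L(s) - a\ell_{\psi(s)}} \geq V(p) - aV_\ell(p)$ for all $s$ and $p$. The
infimum of the left side over $s$ equals the right side, because
$\ip{p}{\ell_{\psi(s)}} \geq V_\ell(p)$. So $V - aV_\ell$ is an infimum of linear
functions. Conversely, if $V - aV_\ell$ is concave, its tangent inequality at
$q \in G$ reads $\ip{p}{\nabla V(q)} - V(p) \geq aR_\ell(r(q),p)$. Hence
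$B(t) \geq at$, and Theorem~\ref{thm:general} applies.
\end{proof}

\citet{cao2025} obtain linear rates by adding the Bayes risk of the target to a
concave entropy. The corollary shows that, up to scaling, every surrogate with a
linear rate has a Bayes risk of this form.

\subsection{Smooth strongly convex losses}

We call $L$ \emph{smooth and strongly convex} if $S = \Rset^d$ and each $L_y$ is
$\mu$-strongly convex with a $\beta$-Lipschitz gradient, for some $\mu,\beta > 0$.
Each $q \in \Delta$ then has a unique minimizer $s(q)$, which is continuous in $q$.
Let $J_q \in \Rset^{n \times d}$ be the Jacobian of $L$ at $s(q)$.

\begin{theorem}[Square-root rates]
\label{thm:strong}
Let $L$ be smooth and strongly convex. The following are equivalent.
\begin{itemize}
\item[(i)] Some link has $\sT_\psi(t) = \Theta(t^2)$.
\item[(ii)] There is a constant $K$ such that, for all $r \neq r'$ and
$q \in \Delta^\circ \cap Q_r \cap Q_{r'}$, the equation $J_qa = \ell_r - \ell_{r'}$
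has a solution with $\|a\| \leq K$.
\end{itemize}
Both hold if a consistent link exists and the rank of $J_q$ is constant on each set
$Q_r \cap Q_{r'}$, $r \neq r'$.
\end{theorem}

\noindent\textbf{Proof sketch} The regret $R_L(s(q),p)$ is of the order of
$\|J_q^\top p\|^2$. By duality, (ii) says that $\|J_q^\top p\|$ controls
$|\ip{p}{\ell_r - \ell_{r'}}|$. Adding these estimates over the decision boundaries
crossed by a segment from $q$ to $p$ bounds $B$ from below. The full proof is in
Appendix~\ref{app:strong}.

\medskip
Consistency makes the equation in (ii) solvable. Its solutions may nevertheless blow
up near a point where the rank drops. For the zero-one loss, this first happens with
four classes.

\begin{theorem}[Limits of universality]
\label{thm:threshold}
Let the target be the zero-one loss.
\begin{itemize}
\item[(a)] If $n \leq 3$, every smooth and strongly convex loss that has a consistent
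link has a link with $\sT_\psi(t) = \Theta(t^2)$.
\item[(b)] Let $n \geq 4$ and let $g\colon (0,1] \to (0,\infty)$ be non-decreasing.
There is a $C^\infty$ loss on $\Rset^{n-1}$, with
$3I \preceq \nabla^2L_y \preceq 9I$ for all $y$, that has a consistent link and for
which every link satisfies $\sT_\psi(t) \leq g(t)$ on $(0,\frac{1}{600}]$.
\end{itemize}
\end{theorem}

\noindent\textbf{Proof sketch} With three classes, a drop in rank would make one
score optimal along a whole chord of the simplex, and no chord fits inside a decision
boundary. With four classes, such a chord exists: it varies $p_3 - p_4$ while the
labels $1$ and $2$ remain tied at the top. We perturb the square loss so that one
score is optimal along this chord, while nearby scores are almost optimal along
tilted chords that cross the boundary. The full proof is in
Appendix~\ref{app:threshold}.

\medskip
With $g(t) = e^{-1/t}$, a surrogate regret of $\e$ can leave a zero-one regret of
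$1/\log(1/\e)$. Thus the estimate $\sT(t) = O(t^2)$ of \citet{frongillo2021} has no
matching lower bound under their assumptions. For admissible losses,
Corollary~\ref{cor:other}(c) rules out this behavior.

\section{Conclusion}

We computed the constant in the square-root law for regular symmetric losses, and
showed that for generalized cross-entropy it does not depend on the number of
classes. Beyond symmetric losses, the Bayes risk still determines the best achievable
rate. Smoothness, strong convexity and consistency alone do not guarantee any rate.

\appendix

\section{Related work}
\label{app:related}

For binary margin-based losses, Theorem~\ref{thm:char} is the formula of
\citet{bartlett2006}, and the constant $\Phi'(0)^2/(2\Phi''(0))$ can be read off the
proof of \citet{mao2024}. We claim no novelty in that case. Order-preserving
multi-class losses were studied by \citet{zhang2004}. Comparing scores that differ in
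two coordinates is a technique used there and by \citet{pires2016} and
\citet{mao2023a,mao2023b}, who derive lower bounds on $\sT$ for particular families.
The vector $\bar p$ is an isotonic projection, a classical object
\citep{barlow1972}. Pooling all the leading labels, and not just two of them, is what
makes Theorem~\ref{thm:char} an equality.

The closest result to Theorem~\ref{thm:general} is due to
\citet[Theorem~4.3]{nowak2019}. They express the calibration function through a
Bregman divergence, for smooth convex surrogates whose regret is the divergence of a
strictly convex differentiable potential composed with an invertible map.
Theorem~\ref{thm:general} makes no such assumption, at the price of the factor $\nu$.
Its last step, decoding by the heaviest component of a mixture, follows the link of
\citet{cao2025}. They prove the sufficiency part of Corollary~\ref{cor:linear} for
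their Fenchel--Young losses. \citet{bao2025} prove a square-root barrier for proper
losses when the error is measured by a norm on probability vectors.

The estimate $\sT_\psi(t) = O(t^2)$ in Theorem~\ref{thm:strong} is due to
\citet{frongillo2021}; we include its short proof. \citet{khurana2025} showed that a
differentiable strongly convex loss is calibrated exactly when distributions that
share a minimizer share their optimal predictions. Appendices~\ref{app:strong}
and~\ref{app:threshold} rederive the form of this criterion that we need. They also
gave an inconsistent loss for which one exceptional score is optimal along a segment.
Our example uses a similar degeneracy, arranged so that consistency is preserved.

\section{Proof for symmetric losses (Theorem~\ref{thm:main})}
\label{app:main}

\begin{proof}
Let $\Lambda = 1 + \max_\Delta V$ and
$\kappa(q) = \sup_{s \in M(q)} b(s)^2/(2c(q,s))$. Note that $\partial^2L_y \geq 0$
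by convexity.

\textbf{Minimizers.} Let $q \in W$. By (R1), the minimizers for $q$ form a non-empty
compact convex set. Averaging one of them over the permutations of $A(q)$ shows that
the compact set $M(q)$ is non-empty. Each $s \in M(q)$ is maximal on $A(q)$. Indeed,
if $s_j = \max s > s_1$, then $j \notin A(q)$, and swapping $s_1$ and $s_j$ changes
$\ip{q}{L(s)}$ by $(q_1 - q_j)(L_j(s) - L_1(s)) < 0$. Thus
\begin{equation}
\label{eq:top}
s_y = \max s \quad \text{and} \quad L_y(s) = \min_k L_k(s) \leq V(q)
\qquad \text{for } s \in M(q),\ y \in A(q).
\end{equation}
By (R3), $c(q,s) \leq C\Lambda$ on $M(q)$, so $\kappa \geq b_0^2/(2C\Lambda) > 0$. By
compactness, $\kappa(q)$ is finite exactly when $c(q,\cdot)$ is positive on $M(q)$.
It remains to prove that $\sT(t)/t^2 \to \kappa$.

\textbf{Taylor expansion.} Let $s \in U$ satisfy $s_1 = s_n$. By symmetry,
$L_1(s + \lambda v) = L_n(s - \lambda v)$, and the other components are even in
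$\lambda$. Hence $\ip{p}{\partial L(s)} = -(p_1 - p_n)b(s)$. If the segment from $s$
to $s + \lambda v$ lies in $U$, then for some $\xi$ between $0$ and $\lambda$,
\begin{equation}
\label{eq:taylor}
\ip{p}{L(s) - L(s + \lambda v)}
= \lambda(p_1 - p_n)b(s) - \frac{\lambda^2}{2}\,c(p,s + \xi v).
\end{equation}

\textbf{Lower bound.} Let $p \in \Delta^\circ$ satisfy $p_1 = \max p$ and
$t = p_1 - p_n > 0$. Then $q = \bar p$ lies in $W$, the vector $p - q$ is supported
on $A(q)$, and $\|p - q\|_1 = 2(q_n - p_n) \leq 2t$. For $s \in M(q)$, we have
$\ip{p}{L(s)} = V(q)$. For $0 \leq \xi \leq \lambda \leq \rho$, (R3) and
\eqref{eq:top} give
\[
c(p,s + \xi v) \leq c(p,s) + \omega(\lambda)\Lambda
\leq c(q,s) + \big(2Ct + \omega(\lambda)\big)\Lambda.
\]
Since $V(p) \leq \ip{p}{L(s + \lambda v)}$, equation \eqref{eq:taylor} yields
\begin{equation}
\label{eq:lower}
V(\bar p) - V(p) \geq \lambda t\,b(s)
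- \frac{\lambda^2}{2}\Big[c(q,s) + \big(2Ct + \omega(\lambda)\big)\Lambda\Big].
\end{equation}
We use this inequality twice. First, the bracket is at most
$C' = (3C + \omega(\rho))\Lambda$. Taking $\lambda = \lambda_0t$ with
$\lambda_0 = \min\{\rho,b_0/C'\}$ gives $V(\bar p) - V(p) \geq k_0t^2$, where
$k_0 = \lambda_0b_0/2$.

Second, fix $0 < k' < k < \kappa$. Choose $s \in M(q)$ with
$c(q,s) \leq b(s)^2/(2k)$, and take $\lambda = 2kt/b(s)$. This is allowed when
$2kt/b_0 \leq \rho$, and \eqref{eq:lower} gives
\[
V(\bar p) - V(p) \geq kt^2
- \frac{2k^2\Lambda}{b_0^2}\big(2Ct + \omega(2kt/b_0)\big)\,t^2.
\]
So there is $t_0 > 0$, independent of $p$, such that $V(\bar p) - V(p) \geq k't^2$
whenever $t < t_0$.

By symmetry and continuity, both estimates hold for all $p \in \Delta$, with
$t = \max p - p_n$. Theorem~\ref{thm:char} then gives
$\delta(t) \geq \min\{k't^2,k_0t_0^2\}$. Since $k' < \kappa$ is arbitrary,
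Lemma~\ref{lem:envelope} gives $\liminf_{t \to 0}\sT(t)/t^2 \geq \kappa$.

\textbf{Upper bound.} Fix $q \in W$ with $\kappa(q) < \infty$. We first show that
every minimizer $s$ for $q$ lies in $M(q)$. If not, we may permute $A(q)$ so that
$s_1 \neq s_n$. Let $s^\circ \in M(q)$ be the average of $s$ over the permutations of
$A(q)$. Two terms of this average, $s$ and its image under the swap of $1$ and $n$,
differ by $(s_1 - s_n)v$. Shifting a small weight between them shows that
$s^\circ + \lambda v$ is a minimizer for all small $|\lambda|$. Then
$c(q,s^\circ) = 0$, which contradicts $\kappa(q) < \infty$.

Let $p^t = q + tv/2$ for small $t > 0$. By \eqref{eq:top}, a score in $M(q)$ predicts
the label $n$. Under $p^t$, its zero-one regret is exactly $t$ and its surrogate
regret is $V(q) - V(p^t)$. Thus $\sT(t) \leq V(q) - V(p^t)$.

Let $s^t$ be a minimizer for $p^t$. Write $s^t = u^t + \lambda_tv$, where
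$u^t \in S$ is obtained from $s^t$ by averaging its first and last coordinates. By
(R1) and the continuity of $V$, every sequence $t \to 0$ has a subsequence along
which $s^t$ converges to a minimizer $s^*$ for $q$. Since $s^* \in M(q)$, we have
$\lambda_t \to 0$ and $u^t \to s^*$ along this subsequence. Eventually, the segment
from $u^t$ to $s^t$ lies in $U$ and $c(p^t,\cdot)$ is positive on it. Now
$V(q) \leq \ip{q}{L(u^t)} = \ip{p^t}{L(u^t)}$, so \eqref{eq:taylor} gives
\[
V(q) - V(p^t)
\leq \lambda_t t\,b(u^t) - \frac{\lambda_t^2}{2}\,c(p^t,u^t + \xi_tv)
\leq \frac{t^2\,b(u^t)^2}{2c(p^t,u^t + \xi_tv)}.
\]
The right side divided by $t^2$ tends to $b(s^*)^2/(2c(q,s^*)) \leq \kappa(q)$. Hence
$\limsup_{t \to 0}\sT(t)/t^2 \leq \kappa(q)$. Taking the infimum over $q$ finishes
the proof.
\end{proof}

\section{Proofs for the families of losses
(Corollaries~\ref{cor:comp}, \ref{cor:cstnd} and \ref{cor:other})}
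\label{app:families}

Convexity and symmetry are clear in every case. For $s \in M$, write
$\tau = s_1 = s_n = \max s$. For comp-sum, constrained and one-versus-all losses,
$\partial^2L_y(s + \lambda v)$ is a continuous function of $(\tau,\lambda)$ alone.
Once $\tau$ is confined to a compact interval, the two displayed inequalities of (R3)
follow from boundedness and uniform continuity.

\begin{proof}[Proof of Corollary~\ref{cor:comp}]
The function $\Phi$ is strictly decreasing on $(0,\frac12]$, and $s_i > s_j$ implies
$s_j < \frac12$. So $L$ is admissible, with or without the extension. The extension
does not change $V$, and hence does not change $\sT$, by Theorem~\ref{thm:char}.
Condition (R1) holds because either $S = \Delta$ or $\Phi(0^+) = \infty$. We have
$\tau \in [\frac1n,\frac12]$, so (R2) holds with $U = \{s \in S\colon s_1,s_n > 0\}$
and $\rho = \frac{1}{2n}$. Also, $b = -\Phi'(\tau) \geq -\Phi'(\frac12) > 0$ and
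$c = 2q_1\Phi''(\tau)$. This proves regularity and the formula.

If $\Phi''$ vanishes on $[\frac1n,\frac12]$, then $\kappa = \infty$. Otherwise, pick
$\tau$ in this interval with $\Phi''(\tau) > 0$. When $n \geq 3$, continuity lets us
take $\tau < \frac12$. Let $s = (\tau,\sigma,\ldots,\sigma,\tau) \in \Delta^\circ$,
so that $\sigma \leq \tau$, and let $q_y$ be proportional to $1/|\Phi'(s_y)|$. Then
$q \in W$, and $s$ is a minimizer for $q$ by the first-order condition. If $s'$ is
another minimizer, each convex function $L_y$ must be affine on the segment from $s$
to $s'$. Since $\Phi''(\tau) > 0$, this forces $s'_1 = \tau$. So $c(q,\cdot)$ is
positive on $M(q)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cstnd}]
We have $L_j(s) - L_i(s) = \Phi(s_i) - \Phi(s_j)$. If $s_i = \max s > s_j$, then
$s_i > 0$, and $\Phi$ is strictly increasing on $[0,\infty)$. So $L$ is admissible.
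Since $\Phi(u) \to \infty$ as $u \to \infty$ and the scores sum to zero, (R1) holds.
Condition (R2) holds with $U = S_0$. On $M$, we have $\tau \geq 0$ and
$\Phi(\tau) \leq L_1(s) \leq \max_\Delta V$ by \eqref{eq:top}, so $\tau$ is bounded.
Also, $b = \Phi'(\tau) \geq \Phi'(0)$ and $c = 2(1 - q_1)\Phi''(\tau)$. This proves
regularity and the formula.

For the uniform distribution, $M(q) = \{0\}$, which gives the inequality. It is an
equality for $n = 2$, since $W$ is then a single point. The other case of equality
follows from $\tau \geq 0$ and $q_1 \geq \frac1n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:other}]
Condition (R2) holds with $U = S$ in all three cases. In (a) and (b), the odd
function $f(u) = \Phi(u) - \Phi(-u)$ satisfies $f' \geq \Phi'(0) > 0$.

(a) Admissibility follows from $L_j(s) - L_i(s) = f(s_i) - f(s_j)$. Condition (R1)
follows from $\sum_yL_y(s) \geq \Phi(|s_k|)$ for each $k$. On $M$, $\tau$ is bounded
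because $\Phi(|\tau|) \leq L_1(s) \leq \max_\Delta V$. Finally, $b = f'(\tau)$ and
$c = 2q_1\Phi''(-\tau) + 2(1 - q_1)\Phi''(\tau)$.

(b) Admissibility follows from $L_j(s) - L_i(s) \geq f(s_i - s_j)$ for
$s_i \geq s_j$. Condition (R1) follows from
$\sum_yL_y(s) \geq \Phi(\max s - \min s)$. On $M$, we have $b \geq 2\Phi'(0)$. Both
choices of $\Phi$ satisfy $0 < \Phi'' \leq \Phi$ and $|\Phi'''| \leq \Phi''$. Since
$\partial^2L_y(s) = \sum_{k \neq y}(v_k - v_y)^2\Phi''(s_k - s_y)$, we get
$0 < \partial^2L_y \leq 4L_y$ and
$\partial^2L_y(s + \lambda v) \leq e^{2\lambda}\partial^2L_y(s)$ for
$\lambda \geq 0$. This gives (R3) and $c > 0$.

(c) Condition (R1) is immediate, and $M$ is bounded by \eqref{eq:top}. By uniform
continuity, it only remains to show that $b > 0$ on the closure of $M$. A point $s$
of this closure has $s_1 = s_n = \max s$. It is a minimizer for some $q \in \Delta$
with $q_1 = q_n = \max q \geq \frac1n$. The function $L_n - L_1$ vanishes where the
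first and last coordinates agree. Its derivative along $v$ at $s$ is $2b(s)$, which
is non-negative by the order property. If $b(s) = 0$, its whole gradient vanishes at
$s$, so $s$ is also a minimizer for $q + v/n$. But $s$ predicts the label $n$, whose
zero-one regret under that distribution is $2/n$. This contradicts consistency.
Positive definite Hessians give $c > 0$.
\end{proof}

\section{Proof for smooth strongly convex losses (Theorem~\ref{thm:strong})}
\label{app:strong}

\begin{proof}
We start with three observations. First, the gradient of $\ip{p}{L(\cdot)}$ at $s(q)$
is $J_q^\top p$. Smoothness and strong convexity therefore give
\begin{equation}
\label{eq:grad}
\frac{\|J_q^\top p\|^2}{2\beta} \leq R_L(s(q),p) \leq \frac{\|J_q^\top p\|^2}{2\mu},
\qquad J_q^\top q = 0.
\end{equation}
Second, $\nabla V(q) = L(s(q))$ for $q \in G$. The distributions at which only $r$ is
optimal form a relatively open subset of $\Delta$. This subset is dense in $Q_r$, as
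one sees by mixing a point of $Q_r$ with one of its elements. So $G \cap Q_r$ is
dense in $Q_r$, and by continuity
\begin{equation}
\label{eq:cell}
B(R_\ell(r,p)) \leq R_L(s(q),p) \qquad \text{for all } q \in Q_r,\ p \in \Delta.
\end{equation}
Third, let $q' = (1-\lambda)q + \lambda p$ with $\lambda \in (0,1]$. The vector
$z = L(s(q')) - L(s(q))$ satisfies $\ip{q'}{z} \leq 0 \leq \ip{q}{z}$. Hence
$\ip{p}{z} \leq 0$, that is,
\begin{equation}
\label{eq:mono}
R_L(s(q'),p) \leq R_L(s(q),p).
\end{equation}

\textbf{(i) implies (ii).} The link in (i) is consistent. By
Theorem~\ref{thm:general} and the monotonicity of $B$, we have $B(t) \geq kt^2$ on
$[0,t_{\max}]$ for some $k > 0$. Let $q \in \Delta^\circ \cap Q_r \cap Q_{r'}$ and
$w = \ell_r - \ell_{r'}$. By \eqref{eq:grad} and \eqref{eq:cell}, for all
$p \in \Delta$,
\[
|\ip{p}{w}| \leq \max\{R_\ell(r,p),R_\ell(r',p)\} \leq K\|J_q^\top p\|,
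\qquad K = (2\mu k)^{-1/2}.
\]
The outer terms are homogeneous in $p$ and do not change when a multiple of $q$ is
added to $p$. Since $q$ has positive entries, the inequality between them holds for
all $p \in \Rset^n$. So $J_q^\top p \mapsto \ip{p}{w}$ is a well-defined linear form
of norm at most $K$ on the range of $J_q^\top$. The vector $a$ representing it
satisfies $J_qa = w$ and $\|a\| \leq K$.

\textbf{(ii) implies (i).} Let $q \in G$ and $p \in \Delta$. On the segment from $q$
to $p$, the function $V_\ell$ is piecewise linear. Let $r_0 = r(q),r_1,\ldots,r_j$ be
predictions that are optimal on its successive pieces. Then $j \leq N - 1$, and $r_j$
is optimal at $p$. The $i$th breakpoint $q^i$ lies in
$\Delta^\circ \cap Q_{r_{i-1}} \cap Q_{r_i}$. By (ii), \eqref{eq:grad} and
\eqref{eq:mono},
\[
R_\ell(r_0,p) = \sum_{i=1}^j\ip{p}{\ell_{r_{i-1}} - \ell_{r_i}}
\leq K\sum_{i=1}^j\|J_{q^i}^\top p\|
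\leq K(N-1)\sqrt{2\beta R_L(s(q),p)}.
\]
So $B(t) \geq t^2/(2\beta K^2(N-1)^2)$, and Theorem~\ref{thm:general} provides a link
with $\sT_\psi(t) = \Omega(t^2)$.

For the upper bound, the connectedness of $\Delta^\circ$ gives $r \neq r'$ and
$q \in \Delta^\circ \cap Q_r \cap Q_{r'}$. Let $p'$ be a distribution at which only
$r'$ is optimal, and let $p = q + \lambda(p' - q)$. Then
$R_\ell(r,p) \geq \lambda R_\ell(r,p')$, while $R_L(s(q),p) = O(\lambda^2)$ by
\eqref{eq:grad}. By \eqref{eq:cell}, $\sT_\psi(t) \leq B(t) = O(t^2)$.

\textbf{Constant rank.} If a consistent link exists, then $B(t) > 0$ for $t > 0$. By
\eqref{eq:grad} and \eqref{eq:cell},
\begin{equation}
\label{eq:kernel}
\Delta \cap \ker J_q^\top \subseteq Q_r \cap Q_{r'}
\qquad \text{for all } q \in Q_r \cap Q_{r'}.
\end{equation}
When $q \in \Delta^\circ$, the left side spans $\ker J_q^\top$. So
$w = \ell_r - \ell_{r'}$ is orthogonal to this kernel and lies in the range of $J_q$.
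Thus $a = J_q^+w$ solves the equation, where $J_q^+$ is the pseudo-inverse. The
pseudo-inverse is continuous on matrices of fixed rank, so $\|J_q^+w\|$ is bounded on
the compact set $Q_r \cap Q_{r'}$. This gives (ii).
\end{proof}

\section{Proof for the limits of universality (Theorem~\ref{thm:threshold})}
\label{app:threshold}

\begin{proof}[Proof of (a)]
We check the rank condition of Theorem~\ref{thm:strong}. For $n = 2$, the set
$Q_1 \cap Q_2$ is a single point. For $n = 3$, the set $Q_r \cap Q_{r'}$ is the
segment from the center of $\Delta$ to the midpoint of an edge. Suppose that
$\ker J_q^\top$ has dimension at least two at a point $q$ of this segment. The kernel
then contains a line through $q$ in the plane of $\Delta$. Since $q$ is not a vertex,
this line contains two distinct boundary points of $\Delta$. By \eqref{eq:kernel},
both lie in $Q_r \cap Q_{r'}$, which has only one such point. So the kernel is spanned
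by $q$, and the rank equals two throughout.
\end{proof}

\begin{proof}[Proof of (b)]
\textbf{Construction.} Let $\chi\colon \Rset \to [0,1]$ be a $C^\infty$ function that
vanishes exactly on $[-10,10]$ and equals $1$ outside $[-20,20]$. Define
\[
\phi(u) = \eta\sum_{k \geq 1}2^{-k^2}g(2^{-k})\,\chi(2^ku).
\]
The series and all its derivatives converge uniformly. So $\phi$ is $C^\infty$, and it
vanishes only at zero. Choose $\eta \in (0,1]$ so small that
$|\phi|,|\phi'|,|\phi''| \leq 1$. Only the terms with $2^{-k} < t$ contribute to
$\phi(10t)$, so $\phi(10t) \leq g(t)$ for $t \in (0,1]$.

We use the following affine coordinates $z(p) \in \Rset^{n-1}$, which determine
$p \in \Delta$:
\[
z_1 = p_1 - p_2, \quad z_2 = p_3 - p_4, \quad z_3 = p_1 + p_2 - \tfrac45, \quad
z_j = p_{j+1} \ \ (4 \leq j \leq n-1).
\]
Define $F\colon \Rset^{n-1} \to \Rset^{n-1}$ by
$F_2(s) = s_1s_3 + \tanh(s_2)\phi(s_3)$ and $F_j(s) = s_j$ for $j \neq 2$, and let
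\[
L_y(s) = C_0 + 3\|s\|^2 - \ip{z(e_y)}{F(s)}.
\]
The Hessian of $F_2$ is supported on a $3 \times 3$ block with entries in $[-1,1]$,
so its norm is at most $3$. Since $|z_2(e_y)| \leq 1$, we get
$3I \preceq \nabla^2L_y \preceq 9I$. Choose $C_0$ so that $L \geq 0$. With
$z = z(p)$, the gradient of $\ip{p}{L(s)}$ has coordinates
\begin{equation}
\label{eq:stationary}
\begin{aligned}
&6s_1 - z_1 - z_2s_3, && 6s_2 - z_2\tanh'(s_2)\phi(s_3),\\
&6s_3 - z_3 - z_2\big(s_1 + \tanh(s_2)\phi'(s_3)\big),\qquad
&& 6s_j - z_j \quad (j \geq 4).
\end{aligned}
\end{equation}

\textbf{Consistency.} We show that the minimizer $s = s(p)$ determines the set of most
likely labels of $p$. All the expressions in \eqref{eq:stationary} vanish at $s$. If
$s_3 \neq 0$, the second one determines $z_2$, and the others then determine $z$, and
hence $p$. If $s_3 = 0$, they give $s_2 = 0$, $z_1 = 6s_1$ and $z_3 = -z_1z_2/6$. Since
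$|z_1z_2| \leq (p_1 + p_2)(p_3 + p_4) \leq \frac14$, we get
$p_1 + p_2 \geq \frac45 - \frac1{24} > \frac23$. Thus
$\max\{p_1,p_2\} > \frac13 > p_y$ for all $y \geq 3$, and the sign of $s_1$ determines
the most likely labels.

For $t > 0$, it follows that $R_L(s(q),p) > 0$ whenever $q \in Q_r$ and
$R_\ell(r,p) \geq t$. These triples $(p,q,r)$ form a compact set, so $B(t) > 0$.
Theorem~\ref{thm:general} then provides a consistent link.

\textbf{Slow rate.} Let $0 < t \leq \frac{1}{600}$ and $s = (0,0,10t,0,\ldots,0)$.
Define $p^+$ and $p^-$ by
\[
z(p^\pm) = \big(\pm t,\ \mp\tfrac1{10},\ 60t,\ 0,\ldots,0\big).
\]
Both lie in $\Delta$, since $p_1 + p_2 = \frac45 + 60t$ and
$p_3 + p_4 = \frac15 - 60t \geq \frac1{10}$. For both, the only non-zero coordinate in
\eqref{eq:stationary} is the second, and its absolute value is $\phi(10t)/10$. By
strong convexity,
\[
R_L(s,p^\pm) \leq \frac{\phi(10t)^2}{600} \leq g(t).
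\]
Every label other than $1$ has zero-one regret at least $t$ under $p^+$, and the label
$1$ has regret $t$ under $p^-$. Whatever the value of $\psi(s)$, we conclude that
$\sT_\psi(t) \leq \delta_\psi(t) \leq g(t)$.
\end{proof}

\section{Future work}

Our results assume complete hypothesis sets and concern the worst case over
distributions. Exact constants under noise conditions remain to be found. The link of
Theorem~\ref{thm:general} is defined by infinitely many inequalities, and we do not
know when it can be computed efficiently.

\end{document}
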